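# Balancing Weights and Identification for Pattern Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern graph states an assumption about non-monotone missing data by naming, for each response pattern, the patterns from which it borrows the distribution of its missing variables. The complete-case missing variable (CCMV) condition is the simplest example. Existing theory requires an acyclic graph. This excludes mutual borrowing, and in particular missing at random (MAR), whose graph is complete. We determine which directed graphs identify the full-data law. A graph does so for every assignment of patterns to its vertices if and only if each strongly connected component is a clique or a two-way star. Any other component with non-nested patterns yields two different data distributions with the same observed-data law. For cliques and stars we find coordinates in which the balancing conditions are strictly monotone, although they need not be the gradient of a loss. We derive the semiparametric efficiency bound and show that balancing weights attain it. The same technique shows that the probit discrete choice nonresponse model, proposed as an identified alternative to CCMV, is identified with two incomplete patterns but not with three non-nested ones.

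## 1 Introduction

When several variables can be missing in no particular order, an analysis must begin with an identifying assumption. The usual choice is MAR (Rubin, 1976), which is hard to motivate for non-monotone patterns (Robins and Gill, 1997). A leading alternative is CCMV (Little, 1993), under which every incomplete pattern takes the conditional distribution of its missing variables from the complete cases.

Tchetgen Tchetgen, Wang and Sun (2018) developed inverse propensity weighting under CCMV. Dong, Wong and Chan (2024) replaced the fitted propensities by balancing weights, building on Zubizarreta (2015), Chan, Yam and Zhang (2016) and Zhao (2019), and proved semiparametric efficiency. They closed by proposing an extension to the assumptions represented by general pattern graphs.

Pattern graphs were introduced by Chen (2022), who proved identification in the acyclic case by completing the patterns one at a time. Dong, Wong and Chan (2025) constructed efficient sequential balancing weights in this setting. Later work treats tree graphs (Suen and Chen, 2026), likelihood-based imputation (Cho, Kim and Berg, 2026) and a formulation by sequential convex selection (Simas, Wallin and Xiong, 2026).

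Acyclicity is a substantive restriction. Two patterns that each observe what the other lacks cannot serve as donors to each other. MAR is itself cyclic, since under MAR every pattern borrows from all the others. Its identification (Gill, van der Laan and Robins, 1997) rests on a likelihood factorization that general cyclic graphs lack. To our knowledge, it has not been known which cyclic graphs identify the full-data law. The completeness theorem of Nabi, Bhattacharya and Shpitser (2020) concerns graphs on variables and does not cover graphs on patterns.

A second route beyond CCMV is through discrete choice. Tchetgen Tchetgen et al. (2018) observed that CCMV is a random utility model with extreme value errors. They stated that the model remains nonparametrically identified for any continuous error distribution (Section 3.1 of arXiv:1607.02631), and they named the normal distribution as a common choice.

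We study how far both routes go. Theorem 1 classifies the identifying pattern graphs. Inside a strongly connected component only two shapes are possible, while the arrows between components are unrestricted. The resulting class contains CCMV, all acyclic graphs and MAR, together with new assumptions that are missing not at random. Theorem 2 shows that the identification claim for discrete choice models is false for normal errors. Theorems 3 and 4 give one efficient balancing estimator for the whole class of graphs in Theorem 1.

## 2 Notation and identification

Let $L\in\mathbb R^d$ be the full data and let $R\in\mathcal R\subseteq\{0,1\}^d$ be the response pattern. We identify a pattern with the set of variables that it observes, and write $L^r$ and $L^{\bar r}$ for the observed and missing parts of $L$. The complete-case pattern $1_d$ belongs to $\mathcal R$, and $\mathcal R_-=\mathcal R\setminus\{1_d\}$. We observe $N$ independent copies of $(L^R,R)$. A model for $(L,R)$ is *identified* if distinct laws in it give distinct laws of $(L^R,R)$.

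A *pattern graph* $G$ is a directed graph on $\mathcal R$ with no loops and no arrows into $1_d$, in which every pattern can be reached from $1_d$. Cycles are allowed. The set of parents of $r$ is $\mathrm{pa}(r)$. The model $\mathcal M(G)$ consists of all laws that satisfy the following assumption.

**Assumption 1.**

- **A:** There is $\delta_0>0$, which may depend on the law, such that $P(R=r\mid L)\ge\delta_0$ almost surely for all $r\in\mathcal R$.
- **B:** $p(l^{\bar r}\mid l^r,R=r)=p\{l^{\bar r}\mid l^r,R\in\mathrm{pa}(r)\}$ for all $r\in\mathcal R_-$.

CCMV is the case $\mathrm{pa}(r)=\{1_d\}$, and MAR is the case $\mathrm{pa}(r)=\mathcal R\setminus\{r\}$. Define the propensity odds $w^r(l)=P(R=r\mid l)/P(R=1_d\mid l)$, so that $w^{1_d}=1$. Assumption 1.B holds if and only if there are positive functions $O^r$ with

$$
w^r(l)=O^r(l^r)\sum_{s\in\mathrm{pa}(r)}w^s(l),\qquad r\in\mathcal R_-. \tag{1}
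$$

Let $Qf=E\{\mathsf 1_{R=1_d}f(L)\}$. The odds satisfy the balancing conditions

$$
Q\{w^r(L)g(L^r)\}=E\{\mathsf 1_{R=r}\,g(L^r)\}\qquad\text{for all bounded }g. \tag{2}
$$

Knowing the observed-data law is the same as knowing $Q$ and the right-hand sides of (2). The law of $L$ is $\sum_{r\in\mathcal R}w^r\,dQ$.

A *component* is a strongly connected component of $G$ in $\mathcal R_-$. It is a *clique* if there is an arrow from each member to every other member. Components with one or two members are cliques. It is a *star* if one member, the centre, has arrows to and from all the others, the leaves, and there are no arrows between leaves. We call $G$ *admissible* if every component is a clique or a star.

**Theorem 1.** *Let $G$ be a pattern graph.*

*(a) If $G$ is admissible, then $\mathcal M(G)$ is identified.*

*(b) Suppose that a component $C$ is neither a clique nor a star, and that no pattern in $C$ contains another. Then $\mathcal M(G)$ contains two finitely supported laws with the same observed-data law and different laws of $L$. If also $r\cap s\not\subseteq t$ for all distinct $r,s,t\in C$, both laws can be taken strictly positive on a finite product space.*

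*(c) Every strictly positive observed-data law on a finite product space is generated by some law in $\mathcal M(G)$.*

The proof is given in Appendix A. Both conditions on the patterns in (b) hold when each pattern in $C$ misses exactly one variable. Therefore **a rooted directed graph identifies the full-data law for every assignment of patterns to its vertices if and only if it is admissible**. This remains true if only strictly positive laws are considered. By (a) and (c), an admissible graph selects exactly one full-data law for each positive observed table.

For the other graphs, failure requires strong feedback along cycles.

**Proposition 1.** *Let $P\in\mathcal M(G)$ for any pattern graph $G$. Suppose that the matrix with entries $\|O^r\|_\infty\mathsf 1_{s\in\mathrm{pa}(r)}$, $r,s\in\mathcal R_-$, has spectral radius below one. Then no other law in $\mathcal M(G)$ has the same observed-data law as $P$.*

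The *probit nonresponse model* of Tchetgen Tchetgen et al. (2018) leaves the law of $L$ unrestricted and assumes

$$
R=\arg\max_{r\in\mathcal R}\{\eta^r(L^r)+Z_r\},\qquad \eta^{1_d}=0. \tag{3}
$$

Here the $Z_r$ are independent standard normal variables, independent of $L$. We take the unknown functions $\eta^r$ to be bounded, so Assumption 1.A holds.

**Theorem 2.** *(a) If $|\mathcal R_-|\le2$, the probit nonresponse model is identified.*

*(b) If $\mathcal R_-$ has at least three maximal elements under inclusion, the model contains two laws that are strictly positive on a finite product space, have the same observed-data law, and have different laws of $L$.*

Part (b) applies, for example, when $d\ge3$ and all $2^d$ patterns occur. The proof is given in Appendix B.

## 3 Construction of the method

In this section and the next, $G$ is admissible.

### 3.1 Monotone balancing conditions

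Order the components so that arrows between them point forward. For $r$ in a component $C$, let $a_r=\sum_{s\in\mathrm{pa}(r)\setminus C}w^s$. These quantities are determined by earlier components, and at least one of them is positive. We replace each $O^r$ by a transform $\eta^r$ that depends on the position of $r$ in its component.

If $C=\{r\}$, put $\eta^r=\log O^r$. Then $w^r=a_re^{\eta^r}$.

If $C$ is a star with centre $c$ and a set $C^\circ$ of at least two leaves, put $\eta^c=-1/O^c$, and put $\eta^r=\log O^r$ for the leaves. Solving (1) gives $w^c=S$ and, for $r\in C^\circ$,

$$
w^r=e^{\eta^r}(a_r+S),\qquad
S=\frac{a_c+\sum_{s\in C^\circ}a_se^{\eta^s}}{\Delta},\qquad
\Delta=-\eta^c-\sum_{s\in C^\circ}e^{\eta^s}. \tag{4}
$$

If $C$ is a clique with at least two members, put $\eta^r=\log\{O^r/(1+O^r)\}$. Then (4) holds with $C^\circ=C$, $a_c=0$ and $\eta^c=-1$, and $S$ equals $\sum_{r\in C}w^r$. A clique thus behaves as a star with a fictitious centre.

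Let $\Omega\subset\mathbb R^{\mathcal R_-}$ be the set on which $\Delta>0$ in every component of size at least two. It is open and convex. The formulas above define a smooth map $w:\Omega\to(0,\infty)^{\mathcal R_-}$ that satisfies (1).

Conversely, any positive vector $w$ determines $O$ and $\eta$ continuously through (1). This $\eta$ lies in $\Omega$, because $S\Delta$ equals the positive numerator in (4). Hence $\mathcal M(G)$ is exactly the set of laws with odds $w\{\eta(L)\}$, where $\eta(L)=\{\eta^r(L^r)\}_r$ stays in a compact subset of $\Omega$.

Let $J(\eta)$ be the Jacobian, with entries $\partial w^r/\partial\eta^s$. Lemma 1 shows that for every compact convex $\mathcal K\subset\Omega$ there are a positive diagonal matrix $\Gamma$ and $c_0>0$ such that

$$
(\eta-\eta')^\top\Gamma\{w(\eta)-w(\eta')\}\ge c_0|\eta-\eta'|^2,\qquad \eta,\eta'\in\mathcal K. \tag{5}
$$

Since $\Gamma$ is diagonal, the $r$th entry of $\Gamma\{\eta(L)-\eta'(L)\}$ is a function of $L^r$ and can be used in (2).

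### 3.2 Empirical balance and tailored losses

Choose a vector of basis functions $\Phi^r(l^r)$ for each $r\in\mathcal R_-$. Let $\mathcal H_K$ be the space of vectors $h=(h^r)_r$ with $h^r\in\mathrm{span}(\Phi^r)$, and let $K$ be its dimension. Write $Q_Nf=N^{-1}\sum_i\mathsf 1_{R_i=1_d}f(L_i)$. We seek $\hat\eta\in\mathcal H_K$, with $\hat\eta(L_i)\in\Omega$ at every complete case, such that

$$
Q_N\{w^r(\hat\eta)\Phi^r\}=\frac1N\sum_{i=1}^N\mathsf 1_{R_i=r}\Phi^r(L_i^r),\qquad r\in\mathcal R_-. \tag{6}
$$

These equations can be solved one component at a time. By (5), any two solutions agree at all complete cases. The weights $\hat w=1+\sum_{r\in\mathcal R_-}w^r(\hat\eta)$ are therefore unique when they exist, and they exceed one.

For a singleton, (6) is the first-order condition of the tailored loss $\mathsf 1_{R=1_d}a_re^{\eta^r}-\mathsf 1_{R=r}\eta^r$, as in Dong et al. (2024, 2025). For a clique in which all $a_r$ equal a common $a$, the loss is $-\mathsf 1_{R=1_d}\,a\log\Delta-\sum_{r\in C}\mathsf 1_{R=r}\eta^r$. Under MAR this is the negative log-likelihood used by Sun and Tchetgen Tchetgen (2018).

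In a general clique, however, $\partial w^r/\partial\eta^s=e^{\eta^r+\eta^s}(a_s+S)/\Delta$ for $r\ne s$, which is not symmetric. Equations (6) are then not the gradient of a loss in $\eta$, and (5) takes the place of convexity.

## 4 Asymptotic properties

The target $\theta_0$ solves $E\{\psi_\theta(L)\}=0$, where $\psi_\theta$ and $\theta$ have the same dimension. Let $\hat\theta_N$ minimize the Euclidean norm of $Q_N(\hat w\psi_\theta)$ over $\Theta$.

**Assumption 2.**

- **A:** $\Theta$ is compact, and the root $\theta_0$ is unique and interior.
- **B:** $\psi_\theta(l)$ is continuously differentiable in $\theta$, and it and its derivative $\dot\psi_\theta(l)$ are uniformly bounded. The matrix $D=E\{\dot\psi_{\theta_0}(L)\}$ is nonsingular.

Let $\eta_0$ be the true value of $\eta$ and let $J_0=J\{\eta_0(L)\}$. Let $\mathcal H$ be the Hilbert space of vectors $h=\{h^r(L^r)\}_{r\in\mathcal R_-}$ with $\|h\|^2=Q|h|^2<\infty$. Write $\mathbf 1$ for a vector of ones. For each entry $\psi$ of $\psi_{\theta_0}$, consider the following linear equation for $u\in\mathcal H$:

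$$
Q\{(\psi\mathbf 1-u)^\top J_0h\}=0\qquad\text{for all }h\in\mathcal H. \tag{7}
$$

Define the corresponding entry of $F$ by

$$
F=\mathsf 1_{R=1_d}\Big\{\psi+\sum_{r\in\mathcal R_-}w^r(\eta_0)(\psi-u^r)\Big\}+\sum_{r\in\mathcal R_-}\mathsf 1_{R=r}u^r. \tag{8}
$$

**Theorem 3.** *Let $G$ be admissible and let Assumptions 1 and 2 hold. Then (7) has a unique solution. The observed-data tangent space of $\mathcal M(G)$ contains all square-integrable mean-zero functions of $(L^R,R)$. The efficient influence function for $\theta_0$ is $-D^{-1}F$, and the efficiency bound is $\Sigma=D^{-1}E(FF^\top)D^{-\top}$.*

Under CCMV, $J_0$ is diagonal and $u^r=E(\psi\mid L^r,R=1_d)$, which recovers the bound of Dong et al. (2024). In a cyclic graph the $u^r$ are coupled. The estimator $\hat\theta_N$ does not require solving for them.

Let $\delta_K=\min_{h\in\mathcal H_K}\|\eta_0-h\|_\infty$. Let $e_K$ be the largest value of $\min_{h\in\mathcal H_K}\|u-h\|$ over the entries of $\psi_{\theta_0}$.

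**Assumption 3.**

- **A:** $\|h\|_\infty\le C_1\sqrt K\|h\|$ for all $h\in\mathcal H_K$ and a constant $C_1$.
- **B:** $K^3=o(N)$, $e_K\to0$, and $\delta_K(e_K+\sqrt K\delta_K)=o(N^{-1/2})$.

Part A is the usual condition on a series basis. Suppose that the spaces $\mathcal H_K$ become dense in $\mathcal H$ and that $\delta_K=O(K^{-\mu})$ with $\mu>3/2$. Then part B holds with $K\asymp N^{1/(2\mu)}$, and no smoothness of $u$ is needed.

For variance estimation, let $\hat u\in\mathcal H_K$ solve (7) for all $h\in\mathcal H_K$, with $(Q,\eta_0,\theta_0)$ replaced by $(Q_N,\hat\eta,\hat\theta_N)$. Substitute these estimates in (8) to obtain $\hat F_i$, and let $\hat D=Q_N(\hat w\dot\psi_{\hat\theta_N})$.

**Theorem 4.** *Let $G$ be admissible and let Assumptions 1–3 hold. With probability tending to one, (6) has a unique solution. It satisfies $\|\hat\eta-\eta_0\|=O_p(\sqrt{K/N}+\delta_K)$, and*

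$$
\sqrt N(\hat\theta_N-\theta_0)=-D^{-1}\frac1{\sqrt N}\sum_{i=1}^NF_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\Sigma).
$$

*Thus $\hat\theta_N$ is semiparametrically efficient. Moreover, $\hat D^{-1}(N^{-1}\sum_i\hat F_i\hat F_i^\top)\hat D^{-\top}\to\Sigma$ in probability.*

The proofs are given in Appendices C and D.

## 5 Examples

**Three variables, at most one missing.** Let $\mathcal R=\{111,110,101,011\}$, with $111$ a parent of every other pattern. There are 64 ways to place arrows among the incomplete patterns. Eighteen are strongly connected, and these include one clique and three stars. By Theorem 1, exactly 50 of the 64 models are identified. The clique is MAR. Deleting any one of its six arrows destroys identification, and deleting the reverse arrow as well restores it.

**Borrowing within layers.** For any $\mathcal R$, let the parents of $r$ be the patterns that strictly contain $r$, together with the other patterns that observe the same number of variables. The components are the layers, and each is a clique. The model is therefore identified, and (6) gives efficient weights. Members of a layer generally have different outside parents, so this is a case with an asymmetric Jacobian.

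## 6 Discussion

Mutual borrowing between response patterns is compatible with identification, but only cliques and stars guarantee it. One inequality, (5), gives both identification and efficient estimation for these graphs. Theorems 1(b) and 2(b) show that having one unknown function for each balancing condition is not enough. Under an inadmissible graph, iterated imputation from donors can have several fixed points, even with unlimited data.

The results have limits. Theorem 1(b) does not decide a particular inadmissible component in which some patterns are nested. The counterexamples have a small, though positive, complete-case probability, and we have not determined the size of the set of observed-data laws at which uniqueness fails. The rate conditions in Assumption 3 have not been optimized.

## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof sketch.** Part (a) follows from monotonicity. For (b), we let the feedback in $C$ approach its critical level, where the Jacobian of the odds is nearly of rank one. Identification would then force the left Perron vectors to have a consistent scale around certain closed paths. We find a path on which this fails unless $C$ is a clique or a star. Lemma 5 turns that path into two laws.

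**Proof of (a).** Take two laws in $\mathcal M(G)$ with the same observed-data law. They share $Q$. Their coordinates $\eta(L)$ and $\eta'(L)$ lie in a common compact convex subset of $\Omega$. Apply (2) to both laws with the entries of $\Gamma(\eta-\eta')$ as test functions, subtract, and sum over $r$. By (5),

$$
0=Q\big[(\eta-\eta')^\top\Gamma\{w(\eta)-w(\eta')\}\big]\ge c_0\,Q|\eta-\eta'|^2 .
$$

The odds agree almost everywhere under $Q$, so the laws agree. ∎

**Proof of (b).** Note that $|C|\ge3$.

*Step 1: reduction to $C$.* Let $\mathcal D$ be the set of patterns outside $C$ that can be reached from $C$. Put $w^s\equiv1$ for $s\notin C\cup\mathcal D$. The parents of such an $s$ also lie outside $C\cup\mathcal D$, so (1) holds for $s$. No member of $C$ has a parent in $\mathcal D$. Hence $a=(a_r)_{r\in C}$ is a fixed, nonzero, nonnegative vector.

Let $A_{rs}=\mathsf 1_{s\in\mathrm{pa}(r)}$ for $r,s\in C$, and let $x^r=1/O^r$. On $C$, equation (1) reads $\{\mathrm{diag}(x)-A\}w=a$. Let $U$ be the set of $x$ for which the Perron root, that is, the largest real eigenvalue, of $A-\mathrm{diag}(x)$ is negative.

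Since $A$ is irreducible, Perron–Frobenius theory gives the following facts. The root is simple and strictly decreasing in each $x^r$. The set $U$ is open, lies in $(0,\infty)^C$, and is preserved by increasing any coordinate. On $U$ the inverse of $\mathrm{diag}(x)-A$ has positive entries. Therefore

$$
w(x)=\{\mathrm{diag}(x)-A\}^{-1}a,\qquad
-\nabla w(x)=\{\mathrm{diag}(x)-A\}^{-1}\mathrm{diag}\{w(x)\}
$$

both have positive entries on $U$.

*Step 2: the boundary of $U$.* For a positive vector $\alpha\in\mathbb R^C$, put $z^r(\alpha)=(A^\top\alpha)^r/\alpha^r$. Then $\alpha$ is a positive left null vector of $A-\mathrm{diag}\{z(\alpha)\}$, so the Perron root of this matrix is zero. Let $v=v(\alpha)$ be the positive right null vector with $\alpha^\top v=1$. It is continuous in $\alpha$.

At $x=z(\alpha)+\epsilon\mathbf 1\in U$, simplicity of the root gives $\epsilon\{\mathrm{diag}(x)-A\}^{-1}\to v\alpha^\top$ as $\epsilon\downarrow0$. Hence

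$$
-\epsilon^2\,\nabla w\{z(\alpha)+\epsilon\mathbf 1\}\to(\alpha^\top a)\,v\,b^\top,\qquad b^r=\alpha^rv^r. \tag{9}
$$

*Step 3: the shape of $C$.* Let $\mathrm{ch}(r)$ be the set of children of $r$ in $C$, and let

$$
V_r=\Big\{\omega\in\mathbb R^C:\ \omega^r=0,\ \sum_{s\in\mathrm{ch}(r)}\omega^s=0\Big\}.
$$

We claim that $\sum_{r\in C}V_r=\mathbb R^C$. If not, some nonzero vector, with support $T$, is orthogonal to every $V_r$. Away from coordinate $r$, this vector is a multiple of the indicator of $\mathrm{ch}(r)$. Thus $\mathrm{ch}(r)=T\setminus\{r\}$ whenever $T\setminus\{r\}$ is nonempty.

If $|T|\ge2$, this holds for every $r$. Every member of $C$ is a child of another member, so $T=C$ and $C$ is a clique. If $T=\{c\}$, then $\mathrm{ch}(r)=\{c\}$ for all $r\ne c$. Each such $r$ must then be a child of $c$, so $C$ is a star. Both cases are excluded, which proves the claim.

*Step 4: a closed path.* Write $\mathbf 1=\sum_r\omega_r$ with $\omega_r\in V_r$. Take $k$, $r_i$ and $y_i$ from Lemma 3. For a small $\gamma>0$ define the positive vectors

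$$
\alpha_i=\mathbf 1+\gamma\sum_{j<i}\omega_{r_j},\qquad i=1,\dots,k,
$$

and put $\alpha_{k+1}=\alpha_1$. Adding an element of $V_r$ to $\alpha$ changes neither $\alpha^r$ nor $z^r(\alpha)$. Also $\alpha_k+\gamma\omega_{r_k}=(1+3\gamma)\mathbf 1$, and $z$ is invariant under rescaling. It follows that

$$
z^{r_i}(\alpha_i)=z^{r_i}(\alpha_{i+1})\quad(1\le i\le k),\qquad
\prod_{i=1}^k\frac{\alpha_i^{r_i}}{\alpha_{i+1}^{r_i}}=1+3\gamma\ne1. \tag{10}
$$

By (10) and Lemma 3(i), the assignment $x_\epsilon^r(y_i^r)=z^r(\alpha_i)+\epsilon$ is well defined. For the first assertion of (b), take $\mathcal Y=\{y_1,\dots,y_k\}$.

For the second assertion, let $\mathcal Y$ be the smallest product set containing these points, and put $x_\epsilon^r(y^r)=z^r(\mathbf 1)+1$ when $y^r$ is inactive. We check that $x_\epsilon(y)\in U$ for all $y\in\mathcal Y$. If every $y^r$ is active, Lemma 3(ii) gives $x_\epsilon(y)=x_\epsilon(y_i)$ for some $i$. If some $y^r$ is inactive, then coordinatewise

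$$
x_\epsilon(y)\ge z(\mathbf 1)+\mathbf e_r-\max_i\|z(\alpha_i)-z(\mathbf 1)\|_\infty\,\mathbf 1,
$$

where $\mathbf e_r$ is the $r$th unit vector. The right side is in $U$ for small $\gamma$, because $z(\mathbf 1)+\mathbf e_r\in U$.

Let $v_i$ and $b_i$ be the vectors in (9) at $\alpha_i$, and let $\sigma=b_1/1.05$. For small $\gamma$, all ratios $b_i^r/\sigma^r$ lie in $[1,1.1]$. By (9) and (10), Lemma 5 applies with $W=-w$. It gives a finite set $\mathcal S$, masses $q$ and maps $x_\pm$.

*Step 5: the two laws.* On $\mathcal S$, put $\mu_s^\pm=q$ for $s\notin C\cup\mathcal D$ and $\mu_r^\pm=q\,w^r(x_\pm)$ for $r\in C$. By Lemma 5(a), $\mu_r^+$ and $\mu_r^-$ have the same $l^r$-margin. Use Lemma 2 to complete both arrays on $\mathcal D$, with the same prescribed margins. The arrays have the same total mass. After normalization they are laws in $\mathcal M(G)$ with the same observed-data law.

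At the point in Lemma 5(c), $\sum_{r\in C}\mu_r^+\ne\sum_{r\in C}\mu_r^-$, because every $w^r$ is strictly decreasing in every coordinate. Choose the margins on $\mathcal D$ with total mass smaller than this difference. The two laws of $L$ then differ. ∎

**Proof of (c).** Apply Lemma 2 with $\mathcal D=\mathcal R_-$. ∎

**Proof of Proposition 1.** Let primes refer to another law in $\mathcal M(G)$ with the same observed-data law, and put $\nu^r=\sum_{s\in\mathrm{pa}(r)}w^s$. The function $\mathsf d(x,y)=x\log(x/y)-x+y$ is nonnegative, convex and homogeneous of degree one, hence subadditive. Using $\log(O'^r/O^r)$ as a test function in (2) gives

$$
Q\,\mathsf d(w^r,O^r\nu'^r)=Q\,\mathsf d(w^r,w'^r)+Q\,\mathsf d(w'^r,O^r\nu'^r).
$$

Since $w^r=O^r\nu^r$, we obtain

$$
Q\,\mathsf d(w^r,w'^r)\le Q\{O^r\,\mathsf d(\nu^r,\nu'^r)\}\le\|O^r\|_\infty\sum_{s\in\mathrm{pa}(r)\cap\mathcal R_-}Q\,\mathsf d(w^s,w'^s).
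$$

Iterating this inequality shows that all the divergences vanish. ∎

## Appendix B. Proof of Theorem 2

**Proof sketch.** With two incomplete patterns the Jacobian of the odds is diagonally dominant, and a maximum principle applies. With more, the Jacobian approaches rank one as complete cases become rare. The closed path for Lemma 5 comes from the classical fact that probit probabilities violate independence of irrelevant alternatives (see Yellott, 1977).

Let $\pi_r(\eta)$ be the probability of pattern $r$ in (3). Use the index $0$ for $1_d$, so that $w^r=\pi_r/\pi_0$. Let $\varphi$ and $\Psi$ be the standard normal density and distribution function.

**Proof of (a).** With one incomplete pattern, $w^r$ is a strictly increasing function of $\eta^r(L^r)$ and is determined by (2).

Suppose there are two, labelled 1 and 2. Raising both scores equally raises $\pi_1$ and lowers $\pi_0$, and $(\partial_1+\partial_2)\log w^1>0$. For the other diagonal direction, put $Y_r=\eta^r+Z_r$, $X=Y_1-Y_2$ and $X'=(Y_1+Y_2)/2-Y_0$. Differentiating the normal density gives

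$$
(\partial_1-\partial_2)\log w^1=E(X\mid R=1)-E(X\mid R=0).
$$

The variables $X$ and $X'$ are independent, so

$$
\frac{P(R=1\mid X=x)}{P(R=0\mid X=x)}=\frac{\mathsf 1_{x>0}\,P(X'>-x/2)}{P(X'<-|x|/2)}.
$$

This ratio is nondecreasing and not constant, so the difference of means is positive. Hence $\partial_1w^1>|\partial_2w^1|$, and likewise $\partial_2w^2>|\partial_1w^2|$. On a compact square these inequalities hold with a margin $c>0$.

Let $\eta$ and $\eta'$ give the same observed-data law, and suppose that $M=\max_r\|\eta^r-\eta'^r\|_{L^\infty(Q)}>0$. By symmetry we may assume that $B=\{\eta^1-\eta'^1>M-\delta\}$ has positive $Q$-measure for every $\delta>0$. Integrating along the segment from $\eta'$ to $\eta$ gives $w^1(\eta)-w^1(\eta')\ge cM-O(\delta)>0$ on $B$ for small $\delta$. The event $B$ depends only on the variables of pattern 1, so this contradicts (2). ∎

**Proof of (b).** Let $C$ be the set of maximal incomplete patterns, and let $m=|C|$. Set the scores of the remaining $m'$ incomplete patterns to zero, and write $x\in U=\mathbb R^C$ for the scores on $C$. Then

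$$
\pi_0(x)=\int\varphi(t)\Psi(t)^{m'}\prod_{r\in C}\Psi(t-x^r)\,dt .
$$

Fix $z\in\mathbb R^C$, put $x=z+T\mathbf 1$, and let $T\to\infty$. The quantity $B_s=-\partial_s\log\pi_0$ is the mean of $(\varphi/\Psi)(t-x^s)$ under the density proportional to the integrand. The function $\varphi/\Psi$ is 1-Lipschitz, so $|B_r-B_s|\le|z^r-z^s|$.

The function $T\mapsto-\log\pi_0$ is convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). It grows at least quadratically, because $\pi_0\le\Psi\{-(T+z^r)/\sqrt2\}$. Its derivative $\sum_sB_s$ therefore tends to infinity. Thus $\bar B=m^{-1}\sum_sB_s\to\infty$ and $B_s/\bar B\to1$.

We have $\pi_0\,\partial_sw^r=\partial_s\pi_r+\pi_rB_s$ and $|\partial_s\pi_r|\le1$. Also $\pi_r\to v^r(z)>0$, the probability that $z^r+Z_r$ is the largest among the members of $C$. With $W=(w^r)_{r\in C}$, this gives

$$
(\pi_0/\bar B)\,\nabla W(z+T\mathbf 1)\to v(z)\mathbf 1^\top .
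$$

Take $r_i$ and $y_i$ from Lemma 3. Consider vectors $z$ with $z^{r_1}=1$, $z^{r_2}=0$ and all other entries equal to a number $a$. Comparing integrands shows that $v^{r_1}(z)/v^{r_2}(z)$ is at least the mean of $e^{t-1/2}$ under the density proportional to $\varphi(t)\Psi(t-1)\Psi(t-a)^{m-2}$. The mass of this density escapes to $+\infty$ as $a\to\infty$, since $\Psi(t-a)/\Psi(t+1-a)\to0$ for each $t$. So there are two such vectors, $z$ and $z'$, with different values of $v^{r_1}/v^{r_2}$.

Put $z_2=z'$ and $z_i=z$ for $i\ne2$. Then $z_i^{r_i}=z_{i+1}^{r_i}$ for all $i$, so we may define $x_\epsilon^r(y_i^r)=z_i^r+1/\epsilon$. Let $\mathcal Y$ be the smallest product set containing the $y_i$, and put $x^r_\epsilon=0$ at inactive values. Lemma 5 applies with $v_i=v(z_i)$ and $b_i=\sigma=\mathbf 1$, because

$$
\Pi=\frac{v^{r_1}(z')\,v^{r_2}(z)}{v^{r_1}(z)\,v^{r_2}(z')}\ne1 .
$$

Define two laws proportional to $q(l)\,w^r\{x_\pm(l)\}$, $r\in\mathcal R$. Both belong to the model. Their observed margins agree on $C$ by Lemma 5(a). They agree on the other incomplete patterns by Lemma 5(b), since none of these contains a member of $C$. The laws of $L$ are $q/\pi_0(x_\pm)$ up to a common constant. They differ by Lemma 5(c), since $\pi_0$ is strictly decreasing in each score. ∎

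## Appendix C. Proof of Theorem 3

**Proof sketch.** Monotonicity makes the linearized balancing equations invertible. This gives both the solution of (7) and the density of the scores.

**Proof.** Put $B(g,h)=Q(g^\top J_0h)$. This form is bounded on $\mathcal H$, and Lemma 1 gives

$$
B(\Gamma h,h)\ge c_0\|h\|^2 . \tag{11}
$$

The Lax–Milgram theorem, applied to $(g,h)\mapsto B(\Gamma g,h)$, gives a unique solution of (7).

For bounded $f(L)$ and bounded $h\in\mathcal H$, consider

$$
P_t(dl,r)\propto\{1+tf(l)\}\,w^r(\eta_0+th)\,Q(dl),\qquad r\in\mathcal R.
$$

This path lies in $\mathcal M(G)$ for small $|t|$. Up to a constant, its full-data score is $f+\sum_{r\in\mathcal R_-}\mathsf 1_{R=r}(J_0h)^r/w^r$. These scores form a linear space.

A square-integrable mean-zero function of the observed data can be written as $\zeta=\mathsf 1_{R=1_d}\zeta_0(L)+\sum_{r\in\mathcal R_-}\mathsf 1_{R=r}g^r(L^r)$, with $g\in\mathcal H$ by Assumption 1.A. Its covariance with the observed-data score is

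$$
Q\{f(\zeta_0+g^\top w)\}+B(g,h). \tag{12}
$$

If (12) vanishes for all $f$ and $h$, then $g=0$ by (11), and so $\zeta_0=0$. The scores are therefore dense.

By (2), $F$ has mean zero. For $\zeta=F$, equation (7) turns (12) into

$$
Q\{f\psi(1+\mathbf 1^\top w)\}+Q(\psi\mathbf 1^\top J_0h)=\frac{d}{dt}E_t\{\psi(L)\}\Big|_{t=0}.
$$

Implicit differentiation of $E_t\{\psi_{\theta(t)}(L)\}=0$ shows that $-D^{-1}F$ is an influence function. It lies in the tangent space, so it is the efficient one. ∎

## Appendix D. Proof of Theorem 4

**Proof sketch.** We use the standard Galerkin argument for monotone equations to locate $\hat\eta$. Exact balance then lets us insert an approximation of $u$ into the estimator at no cost, as in Dong et al. (2024). Equation (7) removes the first-order effect of estimating $\eta_0$.

**Proof.** Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of $\mathcal H_K$. By Assumption 3.A, $\sum_j|\phi_j(L)|^2=O(K)$ uniformly. The expected squared Frobenius distance between the empirical Gram matrix and the identity is thus $O(K^2/N)$. Hence $Q_N|h|^2=\{1+o_p(1)\}\|h\|^2$ uniformly on $\mathcal H_K$.

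Let $\eta_K$ attain $\delta_K$, and put $\rho_N=\sqrt{K/N}+\delta_K$. Assumption 3.B gives $\sqrt K\rho_N\to0$ and $\sqrt K\rho_N^2=o(N^{-1/2})$. Fix a compact convex neighbourhood $\mathcal K\subset\Omega$ of the essential range of $\eta_0$, and take $\Gamma$ from Lemma 1.

*Existence and rate.* For $g,h\in\mathcal H_K$ define

$$
Z_N(h;g)=Q_N\{g^\top w(\eta_K+h)\}-\frac1N\sum_i\sum_{r\in\mathcal R_-}\mathsf 1_{R_i=r}\,g^r(L_i^r).
$$

With $\eta_0$ in place of $\eta_K$, the vector $\{Z_N(0;\phi_j)\}_j$ has mean zero and expected squared length $O(K/N)$. Restoring $\eta_K$ adds $O_p(\delta_K)$ to its length. Thus $\sup_{\|g\|\le1}|Z_N(0;g)|=O_p(\rho_N)$.

For fixed $M$ and large $N$, the function $\eta_K+h$ takes values in $\mathcal K$ whenever $\|h\|\le M\rho_N$. By (5),

$$
Z_N(h;\Gamma h)\ge c_0\,Q_N|h|^2-O_p(\rho_N)\|h\|.
$$

For large $M$ this is positive on the sphere $\|h\|=M\rho_N$ with probability arbitrarily close to one. By Brouwer's theorem, a continuous vector field that points outward on a sphere has a zero inside it. So there is $h$ in the ball with $Z_N(h;\Gamma g)=0$ for all $g\in\mathcal H_K$.

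Since $\Gamma\mathcal H_K=\mathcal H_K$, the function $\hat\eta=\eta_K+h$ solves (6). It is unique by (5) and the nonsingularity of the Gram matrix. The error $\hat\eta-\eta_0$ is $O_p(\rho_N)$ in both $L_2(Q)$ and $L_2(Q_N)$, and it is $O_p(\sqrt K\rho_N)$ uniformly.

*Linear expansion.* Fix an entry $\psi$ of $\psi_{\theta_0}$. By (11), there is a unique $u_K\in\mathcal H_K$ with $B(u_K-u,h)=0$ for all $h\in\mathcal H_K$. For $g\in\mathcal H_K$ and $h=\Gamma^{-1}(u_K-g)$, we have $c_0\|h\|^2\le B(u-g,h)$. Hence $\|u_K-u\|=O(e_K)$.

Let $\xi=\psi\mathbf 1-u_K$, and let $F_K$ be (8) with $u_K$ in place of $u$. Equation (6) gives the identity

$$
Q_N(\hat w\psi)=\frac1N\sum_iF_{K,i}+Q_N\big[\xi^\top\{w(\hat\eta)-w(\eta_0)\}\big].
$$

The difference $F_K-F$ has mean zero and variance $O(e_K^2)$, so its average is $o_p(N^{-1/2})$. By Taylor's theorem, the last term in the identity equals

$$
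Q_N\{\xi^\top J_0(\hat\eta-\eta_K)\}+Q_N\{\xi^\top J_0(\eta_K-\eta_0)\}+O\big\{Q_N(|\xi|\,|\hat\eta-\eta_0|^2)\big\}. \tag{13}
$$

We have $Q(\xi^\top J_0\phi_j)=0$ for all $j$, and $Q|\xi|^2=O(1)$. A second-moment bound gives

$$
\sup_{h\in\mathcal H_K,\ \|h\|\le1}|Q_N(\xi^\top J_0h)|=O_p(\sqrt{K/N}). \tag{14}
$$

The first term of (13) is therefore $O_p(\sqrt{K/N}\rho_N)$. By (7), the second has mean $B(u-u_K,\eta_K-\eta_0)=O(e_K\delta_K)$, and its variance is $O(\delta_K^2/N)$. The third is $O_p(\sqrt K\rho_N^2)$ by the Cauchy–Schwarz inequality. All three are $o_p(N^{-1/2})$, so

$$
Q_N(\hat w\psi_{\theta_0})=N^{-1}\sum_iF_i+o_p(N^{-1/2}).
$$

*The estimator of $\theta_0$.* The weights converge uniformly. With Assumption 2 and the uniform law of large numbers, $Q_N(\hat w\psi_\theta)$ and its derivative converge to $E\psi_\theta$ and $E\dot\psi_\theta$ uniformly in $\theta$. Thus $\hat\theta_N\to\theta_0$ and $\hat D\to D$ in probability. An interior minimizer of the norm at which the derivative is nonsingular is a root. A Taylor expansion now gives the stated limit.

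*Variance estimation.* By Lemma 1 and the Gram bound, $\hat u$ exists with probability tending to one. Uniformly in $h\in\mathcal H_K$,

$$
Q_N\{(\hat u-u_K)^\top J(\hat\eta)h\}=Q_N\{(\psi_{\hat\theta_N}\mathbf 1-u_K)^\top J(\hat\eta)h\}=o_p(1)\|h\|,
$$

by (14) and the uniform convergence of $J(\hat\eta)$ and $\psi_{\hat\theta_N}$. Taking $h=\Gamma^{-1}(\hat u-u_K)$ gives $\|\hat u-u_K\|=o_p(1)$.

The Gram argument also applies within each incomplete pattern, so the empirical mean square of $\hat u^r-u_K^r$ in pattern $r$ is $o_p(1)$. Markov's inequality handles $u_K-u$. Hence $N^{-1}\sum_i|\hat F_i-F_i|^2=o_p(1)$, which proves the last claim. ∎

## Appendix E. Related lemmas

**Lemma 1.** *Let $G$ be admissible and let $\mathcal K\subset\Omega$ be compact. There are a positive diagonal matrix $\Gamma$ and $c_0>0$ such that $h^\top\Gamma J(\eta)h\ge c_0|h|^2$ for all $h$ and all $\eta\in\mathcal K$. If $\mathcal K$ is convex, (5) holds.*

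**Proof.** The matrix $J$ is block lower triangular, with one block for each component. We first show that the quadratic form of each diagonal block is positive definite. For a singleton the block is $w^r>0$.

Otherwise take $h\ne0$ supported on $C$, with $h^c=0$ for the fictitious centre of a clique. Put

$$
\zeta=h^c+\sum_{r\in C^\circ}e^{\eta^r}h^r,\qquad X=\sum_{r\in C^\circ}w^r(h^r)^2,\qquad Y=S\zeta^2/\Delta .
$$

In direction $h$, the derivatives of (4) are

$$
\dot S=\Big(S\zeta+\sum_{r\in C^\circ}a_re^{\eta^r}h^r\Big)\Big/\Delta,\qquad \dot w^r=w^rh^r+e^{\eta^r}\dot S .
$$

Therefore

$$
h^\top Jh=X+\zeta\dot S=X+Y+\frac\zeta\Delta\sum_{r\in C^\circ}a_re^{\eta^r}h^r .
$$

We have $a_re^{\eta^r}\le w^r$ and $\sum_{C^\circ}a_re^{\eta^r}\le S\Delta$. By the Cauchy–Schwarz inequality, the last term is at most $\sqrt{XY}$ in absolute value. So $h^\top Jh\ge(X+Y)/2>0$.

By compactness, the diagonal blocks are uniformly positive definite on $\mathcal K$, and all entries of $J$ are bounded. Let $\Gamma$ equal $\tau^j$ on the $j$th component. The matrix $\Gamma^{1/2}J\Gamma^{-1/2}$ has the same diagonal blocks as $J$, and its other blocks are $O(\sqrt\tau)$. A small $\tau>0$ gives the first claim. Integrating along a segment gives (5). ∎

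**Lemma 2.** *Let $G$ be any pattern graph, let $\mathcal S\subset\mathbb R^d$ be finite, and let $\mathcal D\subseteq\mathcal R_-$. Fix positive functions $\mu_s$ on $\mathcal S$ for $s\notin\mathcal D$, and positive functions $p_r$ on $\{l^r:l\in\mathcal S\}$ for $r\in\mathcal D$. Then there are positive functions $\mu_r$ on $\mathcal S$, $r\in\mathcal D$, with $l^r$-margins $p_r$, such that $\mu_r/\sum_{s\in\mathrm{pa}(r)}\mu_s$ depends only on $l^r$.*

**Proof.** Rescale so that all the given values sum to one, and let $\epsilon$ be the smallest of them. Let $n_r$ be the length of a shortest path from $1_d$ to $r$. Consider the arrays $(\mu_r)_{r\in\mathcal D}$ with the prescribed margins and with $\mu_r\ge\epsilon^{1+n_r}$. They form a compact convex set. It contains the array $p_r(l^r)\mu_{1_d}(l)/\mu_{1_d}(l^r)$, where an argument $l^r$ denotes a margin.

With $\nu_r=\sum_{s\in\mathrm{pa}(r)}\mu_s$, map each $\mu_r$ to $p_r(l^r)\nu_r(l)/\nu_r(l^r)$. This map is continuous and preserves the margins. Since $\nu_r(l^r)\le1$, the image is at least $\epsilon\mu_s(l)\ge\epsilon^{1+n_r}$, where $s$ is a parent with $n_s=n_r-1$. Brouwer's theorem gives a fixed point. ∎

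**Lemma 3.** *Let $C$ consist of $m\ge3$ pairwise non-nested patterns. Put $k=3m$, and let $r_1,\dots,r_k$ list $C$ three times in the same order, with indices taken modulo $k$. There are $y_1,\dots,y_k\in\mathbb Z^d$ with the following properties, where $y^r$ is called active if it is one of $y_1^r,\dots,y_k^r$.*

*(i) For $r\in C$ and $i\ne i'$, we have $y_i^r=y_{i'}^r$ if and only if $\{i,i'\}=\{j,j+1\}$ for some $j$ with $r_j=r$.*

*(ii) Suppose that $r\cap s\not\subseteq t$ for all distinct $r,s,t\in C$. If $y\in\mathbb Z^d$ has $y^r$ active for every $r\in C$, then a single index $i$ satisfies $y^r=y_i^r$ for every $r\in C$.*

**Proof.** Place $1,\dots,k$ on a circle and label the edge from $i$ to $i+1$ by $r_i$. For each variable $j$, delete the edges whose labels do not contain $j$ and number the remaining connected pieces. Let the $j$th entry of $y_i$ be the number of the piece containing $i$.

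A variable observed by all of $C$ is constant. For any other variable, each piece has fewer than $m$ edges. Two positions are joined by at most one path this short. Consequently, if a set $V$ of variables is not contained in every pattern of $C$, then $y_i$ and $y_{i'}$ agree on $V$ exactly when $i$ and $i'$ are joined by a path all of whose labels contain $V$. Taking $V=r$ proves (i).

For (ii), let $I_r=\{i:y_i^r=y^r\}$. By (i), this is one position or two adjacent ones, and no edge labelled $r$ leaves it. For $r\ne s$, take $V=r\cap s$. Every point of $I_r$ is then joined to every point of $I_s$ by a path labelled only by $r$ and $s$. Such a path has at most two edges. As $k\ge9$, all these sets and paths lie in one segment of five positions, which we regard as a line.

Suppose that $I_r$ lies strictly to the left of $I_s$. Let $i$ be the right end of $I_r$ and $i'$ the left end of $I_s$. The edge to the right of $i$ is not labelled $r$, so it is labelled $s$. Likewise, the edge to the left of $i'$ is labelled $r$. Take a third pattern $t$ and $i''\in I_t$. The path from $i$ to $i''$ uses only $r$ and $t$, so $i''\le i$. The path from $i'$ to $i''$ uses only $s$ and $t$, so $i''\ge i'$. This contradicts $i<i'$. The intervals $I_r$ thus meet pairwise, and so they have a common point. ∎

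The next lemma is a discrete form of Cauchy's functional equation. It requires at least three functions.

**Lemma 4.** *Let $|C|\ge3$, let $\ell\ge4$ be even, and put $n_0=\ell^2$ and $n=3n_0/2$. Let $\beta_r\in[1,1.1]$, and let $f_r$, $r\in C$, be odd functions on $\{-n,\dots,n\}$ such that*

$$
\sum_r\beta_rh_r>0\quad\Longrightarrow\quad\sum_rf_r(h_r)\ge0 .
$$

*Then $0\le f_r(n_0)/\beta_r\le\rho_\ell\,f_s(n_0)/\beta_s$ for all $r,s$, where $\rho_\ell\ge1$ depends only on $\ell$ and tends to one as $\ell\to\infty$. If all $f_r(n_0)$ vanish, then all $f_r$ vanish identically.*

**Proof.** Taking one nonzero coordinate shows that $f_r(j)\ge0$ for $j\ge0$. Fix distinct $r,s,t$. By oddness,

$$
\begin{aligned}
f_r(j)&\ge f_s(j')+f_t(\ell)&&\text{if }\beta_rj>\beta_sj'+\beta_t\ell,\\
f_r(j)&\le f_s(j')+f_t(\ell)&&\text{if }\beta_rj<\beta_sj'+\beta_t\ell,
\end{aligned}
$$

and the same holds with $r$ and $s$ exchanged. Call $\beta_rj$ the level of $(r,j)$.

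Start at $(r,n_0)$ and apply the first inequality repeatedly, alternating between $r$ and $s$ and taking the largest permitted $j'\ge0$. Each step lowers the level by at most $\beta_t\ell+2$, and a step is possible while the level exceeds $\beta_t\ell$.

Now start again and apply the second inequality with the smallest permitted $j'\ge0$, stopping when $j'=0$. Each step but the last lowers the level by at least $\beta_t\ell-2$. In both procedures the arguments stay at or below $1.1n_0<n$. Counting steps gives

$$
\Big(\frac{n_0}{\beta_t\ell+2}-1\Big)f_t(\ell)\le\frac{f_r(n_0)}{\beta_r}\le\Big(\frac{n_0}{\beta_t\ell-2}+1\Big)f_t(\ell).
$$

The same bounds hold for $s$. Both coefficients are positive, and their ratio tends to one uniformly in $\beta_t$. This proves the first claim.

For $0\le j\le n$ we have $\beta_rj\le1.65n_0<(\beta_s+\beta_t)n_0$. Hence $0\le f_r(j)\le f_s(n_0)+f_t(n_0)$, which proves the second. ∎

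**Lemma 5.** *Let $C$, $r_i$ and $y_i$ be as in Lemma 3, and let $\mathcal Y\subset\mathbb Z^d$ be a finite set containing the $y_i$. Let $U\subseteq\mathbb R^C$ be open and let $W:U\to\mathbb R^C$ be differentiable. For every small $\epsilon>0$, let $x_\epsilon(y)=\{x_\epsilon^r(y^r)\}_{r\in C}$ belong to $U$ for all $y\in\mathcal Y$. Suppose that there are positive numbers $\lambda_{i,\epsilon}$ and positive vectors $v_i,b_i,\sigma$ such that, with $\alpha_i^r=b_i^r/v_i^r$ and indices modulo $k$,*

$$
\lim_{\epsilon\downarrow0}\lambda_{i,\epsilon}\nabla W\{x_\epsilon(y_i)\}=v_ib_i^\top,\qquad
\frac{b_i^r}{\sigma^r}\in[1,1.1],\qquad
\Pi:=\prod_{i=1}^k\frac{\alpha_i^{r_i}}{\alpha_{i+1}^{r_i}}\ne1 .
$$

*Then there are a finite set $\mathcal S\subset\mathbb R^d$, which is a product set if $\mathcal Y$ is, a positive function $q$ on $\mathcal S$, and maps $x_\pm(l)=\{x_\pm^r(l^r)\}_{r\in C}$ from $\mathcal S$ to $U$, with the following properties.*

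*(a) For every $r\in C$, the $l^r$-margin of $q\,\{W^r(x_+)-W^r(x_-)\}$ is zero.*

*(b) If a pattern $t$ contains no member of $C$, the $l^t$-margin of $q\,\{f(x_+)-f(x_-)\}$ is zero for every function $f$ on $U$.*

*(c) At some $l\in\mathcal S$, the vectors $x_+(l)$ and $x_-(l)$ differ in exactly one coordinate.*

**Proof.** Choose $\ell$ in Lemma 4 so that $\rho_\ell^k<\max(\Pi,1/\Pi)$. For $y\in\mathcal Y$ and $h\in\{-n,\dots,n\}^C$, define

$$
x_\pm^r=x_\epsilon^r(y^r)\pm\tau\,\frac{h_r}{\sigma^r}\,\mathsf 1\{y^r\text{ is active}\},\qquad
\Xi(y,h)=W(x_+)-W(x_-).
$$

The vector $\Xi(y,h)$ is odd in $h$. Put $\beta_i^r=b_i^r/\sigma^r$. Choose $\tau=\tau(\epsilon)>0$ so small that all $x_\pm$ lie in $U$ and, for all $i$ and $h$,

$$
\frac{\lambda_{i,\epsilon}}{2\tau}\,\Xi(y_i,h)\to v_i\sum_s\beta_i^sh_s\qquad(\epsilon\downarrow0). \tag{15}
$$

Let $\mathcal G$ be the finite-dimensional space of arrays $g_r(y^r,j)$, with $r\in C$ and $|j|\le n$, that are odd in $j$ and vanish when $y^r$ is inactive. Define linear functionals on $\mathcal G$ by

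$$
\Lambda_{y,h}(g)=\sum_{r\in C}g_r(y^r,h_r)\,\Xi^r(y,h).
$$

*Step 1: for small $\epsilon$, only $g=0$ satisfies $\Lambda_{y_i,h}(g)\ge0$ for all $i$ and $h$.* Otherwise there are solutions of norm one along a sequence $\epsilon\downarrow0$. Let $g\ne0$ be a limit point. By (15), for each $i$ the functions $f_r=v_i^rg_r(y_i^r,\cdot)$ satisfy the hypothesis of Lemma 4 with coefficients $\beta_i^r$. Writing $\kappa_i^r=\sigma^rg_r(y_i^r,n_0)$, we obtain

$$
0\le\kappa_i^r/\alpha_i^r\le\rho_\ell\,\kappa_i^s/\alpha_i^s\qquad\text{for all }i,r,s .
$$

Also $\kappa_i^{r_i}=\kappa_{i+1}^{r_i}$ by Lemma 3(i). So either all $\kappa_i^r$ vanish or none does. In the first case Lemma 4 gives $g=0$. In the second,

$$
\Pi=\prod_{i=1}^k\frac{\kappa_i^{r_{i-1}}/\alpha_i^{r_{i-1}}}{\kappa_i^{r_i}/\alpha_i^{r_i}}\in[\rho_\ell^{-k},\rho_\ell^{k}].
$$

Both are contradictions. Fix an $\epsilon$ for which the claim of this step holds.

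*Step 2: masses that give exact balance.* By Step 1 and Farkas' lemma, every linear functional on $\mathcal G$ is a nonnegative combination of the $\Lambda_{y_i,h}$. Apply this to $-\sum_{y,h}\Lambda_{y,h}$, where the sum runs over all $y\in\mathcal Y$ and all $h$. We obtain $q(y,h)\ge1$, equal to one unless $y$ is some $y_i$, such that

$$
\sum_{y,h}q(y,h)\Lambda_{y,h}=0. \tag{16}
$$

Since $\Lambda_{y,-h}=\Lambda_{y,h}$, we may take $q$ even in $h$. Define the imbalances

$$
I_r(z,j)=\sum_{(y,h):\ y^r=z,\ h_r=j}q(y,h)\,\Xi^r(y,h).
$$

They are odd in $j$. If $z$ is inactive, then $q=1$ throughout the sum and $\Xi$ does not involve $h_r$. In that case $I_r(z,\cdot)$ is both constant and odd, hence zero. Thus $I\in\mathcal G$. Equation (16) says that $I$ is orthogonal to $\mathcal G$, so $I=0$.

*Step 3: making $h_r$ visible only to pattern $r$.* We use additive secret sharing. For each $r\in C$ and each variable $j\in r$, introduce a share $\chi_{r,j}$ that ranges over the integers modulo $2n+1$. Put $h_r=\sum_{j\in r}\chi_{r,j}$, represented in $\{-n,\dots,n\}$. Let the $j$th entry of $l$ be a real number that encodes the $j$th entry of $y$ and all shares $\chi_{r,j}$. Let $\mathcal S$ be the set of all resulting $l$, and put $q(l)=q(y,h)$. Then $x_\pm^r$ is a function of $l^r$, and $\mathcal S$ is a product set if $\mathcal Y$ is.

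Fixing $l^r$ fixes $y^r$ and $h_r$. Every other $s\in C$ has a share outside $r$, because $s\not\subseteq r$. Each value of $(h_s)_{s\ne r}$ therefore arises from the same number of choices of the remaining shares. The margin in (a) is thus a multiple of $I_r(y^r,h_r)=0$.

In (b), every member of $C$ has a share outside $t$, so all values of $h$ arise equally often. The margin vanishes because $q$ is even in $h$ and $f(x_+)-f(x_-)$ is odd. For (c), take $y=y_1$ and let $h$ be a unit vector. ∎
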